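\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cQ{\mathcal{Q}}
\def\cZ{\mathcal{Z}}
\def\sA{\mathsf{A}}
\def\sT{\mathsf{T}}
\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\RT{\mathbb{R}^{d+1}_{0,T}}
\def\ud{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\renewcommand{\theproblem}{\Alph{problem}}
\numberwithin{equation}{section}

\title[Uniqueness in controller vs.\ stopper games]{Uniqueness, non-uniqueness and a hidden boundary condition for singular-controller vs.\ stopper games}
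\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{zero-sum stochastic games, singular control, variational inequalities, gradient constraints, uniqueness, Aubry set, Lax--Oleinik semigroup.}

\begin{document}

\begin{abstract}
Bovo, De Angelis and Issoglio identified the value of a singular-controller vs.\ stopper game with the maximal solution of a min-max variational inequality, and left uniqueness open. Under their assumptions, we prove that there is a continuum of solutions as soon as the cost of control $f$ vanishes at one point where the value exceeds the obstacle. Under a Lyapunov condition at infinity this is the only way in which uniqueness fails. Solutions are then determined by their values on $\{f=0\}$, and we construct all those whose time derivative is bounded above. If in addition $f$ is independent of time, and its zero set is compact with finitely many classes of points at zero cost from each other, we find a boundary condition that singles out the value. It involves the quantity $\frac12\tr\big(\sigma\sigma^\top(\frac12D^2f^2)^{1/2}\big)$ and allows the zeros of $f$ to be arbitrarily degenerate. Finally, we characterise the dynamics and costs for which uniqueness holds for all payoffs with bounded net running gain.
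\end{abstract}

\maketitle

\section{Introduction}
This paper concerns a zero-sum game on $[0,T]$ in which a controller steers the $d$-dimensional diffusion
\begin{equation}\label{eq:sde}
\ud X_s=b(X_s)\ud s+\sigma(X_s)\ud W_s+n_s\ud\nu_s
\end{equation}
through a unit vector $n$ and a non-decreasing process $\nu$. Each unit of $\nu$ costs $f(t,x)\ge0$. A stopper collects this cost, a running gain $h$, and a gain $g$ at a final time of her choice. Bovo, De Angelis and Issoglio \cite{BDI} proved that the value $v$ is the maximal Sobolev solution of
\begin{equation}\label{eq:vi}
\min\big\{\max\{\partial_tu+\cL u-ru+h,\;g-u\},\;f-|\nabla u|\big\}=0,\qquad u\ge g,\qquad u(T,\cdot)=g(T,\cdot),
\end{equation}
where $\cL$ generates the uncontrolled diffusion and $r\ge0$ is a discount rate. They asked whether $v$ is the only solution \cite[Rem.\ 3.5]{BDI}. Without an answer, one cannot tell whether a solution found by guessing or by approximation is the value.

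We show that \eqref{eq:vi} lacks a boundary condition on the set $\{f=0\}$, even when that set is a single point in space. Our first result (Theorem \ref{thm:all}) constructs, under the assumptions of \cite{BDI}, a family of solutions indexed by data on $\{f=0\}$. If infinity is out of the controller's reach, in the sense of a Lyapunov condition, the family contains every solution whose time derivative is bounded above, and
\[
\text{\eqref{eq:vi} has a unique solution}\iff v=g\text{ on }\{f=0\}.
\]
The Lyapunov condition holds when $f$ is comparable to $|x|^\beta$ at infinity with $\beta\ge-1$.

Our second result (Theorem \ref{thm:bc}) supplies the missing condition. Here we also assume that $f=f(x)$, and that its zero set is compact and consists of finitely many classes $Z_i$ within which movement is free. Any solution $u$ has a constant value $u_i(t)$ on $Z_i$. Call $Z_i$ a \emph{sink} at time $t$ if, near $Z_i$, the difference $u(t,x)-u_i(t)$ is asymptotic to the cost of moving from $x$ to $Z_i$. Then $v$ is the only solution for which the $u_i$ are absolutely continuous and
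\begin{equation}\label{eq:bcintro}
\dot u_i-ru_i+\min_{Z_i}\,(h+\kappa)\le0\quad\text{at a.e.\ sink time},\qquad \kappa:=\tfrac12\tr\Big(\sigma\sigma^\top\big(\tfrac12D^2f^2\big)^{1/2}\Big).
\end{equation}
One may read $\kappa$ as the price per unit time of holding the state at a zero of $f$. For instance, if $f(x)=|x|$ on $\R$, keeping a Brownian motion in $[-\eps,\eps]$ uses control at rate $1/(2\eps)$ and at unit cost $\eps$. The expense does not vanish with $\eps$: it equals $\kappa=1/2$.

Our third result (Theorem \ref{thm:iff}) needs no hypothesis beyond those of \cite{BDI}. It gives a necessary and sufficient condition on $(\cL,f)$ for uniqueness to hold for all payoffs with $h+\partial_tg+\cL g-rg$ bounded. It shows that the exponent $-1$ above is sharp.

There are two main difficulties. First, the non-maximal solutions must have two spatial derivatives in $L^p$ \emph{across} the set $\{f=0\}$, which has no regularity. We impose the data through a bounded term supported near that set, and estimate the gradient and its penalty in a single Bernstein computation. Secondly, \eqref{eq:bcintro} must be proved with no normal form for $f^2$ near its zeros. We use two Lax--Oleinik operators, run for a long time, to replace the cost of reaching $\{f=0\}$ by a $C^{1,1}$ function whose Hessian is almost bounded below by $(\frac12D^2f^2)^{1/2}$.

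Games of this type were first solved in one dimension by Hernandez-Hernandez et al.\ \cite{HSZ}. Work following \cite{BDI}, such as Bovo and De Angelis \cite{BD1,BD2}, continues to identify the value by maximality. For a single controller with state-independent costs, the link between uniqueness and the absence of free controls is studied by Atar and Budhiraja \cite{AB} and Atar et al.\ \cite{ABW}. The closest analogue of Theorem \ref{thm:all} is of first order: solutions of $|\nabla u|=f$ are determined by their values on the Aubry set $\{f=0\}$ and on the boundary (Fathi and Siconolfi \cite{FS}, Ishii and Mitake \cite{IM}), and Camilli and Siconolfi \cite{CS} select the maximal one by a stronger notion of supersolution. No second order term appears in that theory. The trace of the square root of a Hessian is familiar from non-degenerate wells in semiclassical analysis and vanishing viscosity \cite{Si,AIPS}. In our problem the noise is not small. Theorem \ref{thm:iff} is a counterpart, for \eqref{eq:vi}, of the Ahlfors--Khas'minskii duality of Mari and Valtorta \cite{MV} and Mari and Pessoa \cite{MP}, and we borrow from them the idea of building a Lyapunov function from solutions on an exhaustion.

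Several other tools are adapted from earlier work. The Bernstein method for gradient constraints is due to Evans \cite{Ev} (see also \cite{Zh,BDI}), and the bounded penalisation of an obstacle to Lewy and Stampacchia \cite{LS}. Perturbing a solution so that the gradient constraint becomes strict is a classical device in comparison proofs (see \cite{IK}). The composition of forward and backward Lax--Oleinik operators was used, with a short time step, by Bernard \cite{Be}.

Section \ref{sec:not} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:pen} treats a penalised problem. Theorems \ref{thm:all} and \ref{thm:iff} are proved in Section \ref{sec:vi}, and Theorem \ref{thm:bc} in Section \ref{sec:bc}. Section \ref{sec:rem} records what is left open.

\section{Notation}\label{sec:not}
Let $\RT=[0,T]\times\R^d$. We write $B_\rho(x)$ for an open ball, $B_k=B_k(0)$ and $\cO_k=[0,T)\times B_k$. A \emph{cylinder} is a set $\cO=[t_1,t_2)\times V$ with $V$ open and bounded. Its parabolic boundary is $\partial_P\cO=\overline\cO\setminus\cO$.

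As in \cite{BDI}, $C^{j,l,\alpha}$ denotes the parabolic H\"older space with $j$ derivatives in time and $l$ in space, and $W^{1,2,p}$ the parabolic Sobolev space. The subscript $\ell oc$ refers to bounded subsets of $\RT$. We fix $p>d+2$, so that functions in $W^{1,2,p}$ are H\"older continuous together with their spatial gradients. For functions of $x$ alone, $C^{1,1}$ means that the gradient is locally Lipschitz. The constants $c,C>0$ may change from line to line. With $a=\sigma\sigma^\top$ we set
\[
\cL u=\tfrac12\tr(aD^2u)+\langle b,\nabla u\rangle,\qquad \cD u=\partial_tu+\cL u,\qquad \cH u=\cD u-ru+h,\qquad F=f^2.
\]

The coefficients of $\cL$ will be $C^1$, with $a$ positive definite. Besides interior $L^p$ and Schauder estimates, we use the following facts. In them $\cD'=\cD+\langle b',\nabla\rangle-c'$, with $b'$ and $c'\ge0$ bounded and measurable.
\begin{itemize}
\item[(F1)] $\cD'$ is an isomorphism from $\{w\in W^{1,2,p}(\cO_k):w=0\text{ on }\partial_P\cO_k\}$ onto $L^p(\cO_k)$ \cite[Thm.\ IV.9.1]{LSU}.
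\item[(F2)] If $w\in W^{1,2,p}(\cO)\cap C(\overline\cO)$ and $\cD'w\ge0$ a.e.\ in a cylinder $\cO$, then $w\le\max_{\partial_P\cO}w^+$ \cite{Kr,Ts}.
\item[(F3)] If $w\in W^{1,2,p}$ attains its maximum over $[t_0,t_0+\rho)\times B_\rho(x_0)$ at $(t_0,x_0)$, then there is no $c>0$ such that $\cD w\ge c$ a.e.\ near $(t_0,x_0)$.
\end{itemize}
The last fact follows from (F2), applied to $w-\eta(t-t_0+|x-x_0|^2)$ plus a constant, for small $\eta>0$. Finally, $\pi_k\in C^2(\overline B_k)$ denotes the solution of $\cL\pi_k=-1$ in $B_k$ with $\pi_k=0$ on $\partial B_k$.

\section{Setting and Main Results}\label{sec:main}
The next assumption collects Assumptions 3.1 and 3.2 of \cite{BDI}. It is in force throughout.

\begin{assumption}[The data]\label{ass:data}
There are $\alpha\in(0,1)$ and $K_0,K_1,K_2>0$ such that:
\begin{itemize}
\item[(i)] $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d'}$ are $C^1$ with linear growth, and $a(x)$ is positive definite for all $x$;
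\item[(ii)] $f,g,h\ge0$, with $f^2,g\in C^{1,2,\alpha}_{\ell oc}$ and $h\in C^{0,1,\alpha}_{\ell oc}$;
\item[(iii)] $f$, $g-K_0t$ and $h-K_0t$ are non-increasing in $t$;
\item[(iv)] $f$ has polynomial growth and $g+h\le K_1(1+|x|^2)$;
\item[(v)] $|\nabla g|\le f$, and the net running gain $\Theta:=\cH g$ satisfies $\Theta\ge-K_2$.
\end{itemize}
\end{assumption}

We call $u\in W^{1,2,p}_{\ell oc}(\RT)$ a \emph{subsolution} if $u\le C(1+|x|^2)$ for some $C$ and
\[
|\nabla u|\le f,\qquad u(T,\cdot)\le g(T,\cdot),\qquad \cH u\ge0\ \text{ a.e.\ on }\{u>g\}.
\]
The precise meaning of \eqref{eq:vi} is as follows.

\begin{problem}\label{prb:A}
Find a subsolution $u$ such that $u\ge g$ and $\cH u\le0$ a.e.\ on $\{|\nabla u|<f\}$.\hfill$\blacksquare$
\end{problem}

This is Problem A of \cite{BDI}. There the equation $\cH u=0$ is required at every point of $\{u>g,\ |\nabla u|<f\}$, which follows from interior regularity. By \cite[Thm.\ 3.3]{BDI}, the problem has a maximal solution $v$, and
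\begin{equation}\label{eq:value}
\begin{gathered}
v(t,x)=\inf_{(n,\nu)}\sup_{\tau\le T-t}\cJ_{t,x}(n,\nu,\tau),\\
\cJ_{t,x}=\E_x\Big[e^{-r\tau}g(t+\tau,X_\tau)+\!\int_0^\tau\! e^{-rs}h(t+s,X_s)\ud s+\!\int_{[0,\tau]}\!e^{-rs}f(t+s,X_s)\circ\ud\nu_s\Big].
\end{gathered}
\end{equation}
Here $X$ solves \eqref{eq:sde}, $\nu_{T-t}$ is square integrable, and the symbol $\circ$ means that a jump is charged the integral of $f$ along its segment. The stopper secures $v$ against every control by stopping when the controlled process first enters $\{v=g\}$. It is in this sense that we call $v$ the value.

On a compact set, $0\le F(t,x+e)\le F+\langle\nabla F,e\rangle+C|e|^2$ for $|e|\le1$. Taking $C$ large and $e=-\nabla F/(2C)$ gives
\begin{equation}\label{eq:glaeser}
|\nabla F|^2\le4CF.
\end{equation}
Hence $f(t,\cdot)$ is locally Lipschitz, uniformly in $t$. Let
\[
\cZ=\{(t,x):f(t,x)=0\},\qquad \varrho(x,y)=\inf\int f(0,c(s))\,|\dot c(s)|\,\ud s,
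\]
where the infimum is over absolutely continuous curves $c$ from $x$ to $y$. If $|\nabla u|\le f$, then $|u(t,x)-u(t,y)|\le\varrho(x,y)$.

\begin{assumption}[Infinity is out of reach]\label{ass:inf}
There are $C>0$ and $\gamma\in C^2(\R^d;[1,\infty))$, with $\gamma(x)\to\infty$ as $|x|\to\infty$, such that
\[
|\nabla\gamma|\le f,\qquad \cL\gamma\le C\gamma,\qquad |\sigma|f\le C\gamma,\qquad\varrho(0,\cdot)\le C\gamma.
\]
\end{assumption}

This holds if $c|x|^\beta\le f(t,x)\le C|x|^\beta$ for large $|x|$, with $\beta\ge-1$. Indeed, one can take $\gamma=1+c\int_0^{|x|}\zeta(s)s^\beta\ud s$, where $\zeta$ is a smooth step from $0$ to $1$ placed far from the origin.

A function $\phi$ on $\RT$ is \emph{time-regular} if $\phi-Lt$ is non-increasing in $t$ for some constant $L\ge0$. An \emph{exit fee} is a continuous, time-regular function $\phi\ge g$. The name suggests a price at which the controller could leave the game on $\cZ$, but we do not use that interpretation.

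\begin{theorem}\label{thm:all}
\begin{itemize}
\item[(i)] For every exit fee $\phi$ there is a largest subsolution $v^\phi$ with $v^\phi\le\phi$ on $\cZ$. It is a time-regular solution of Problem \ref{prb:A}.
\item[(ii)] If $v>g$ at some point of $\cZ$, then Problem \ref{prb:A} has a continuum of solutions.
\end{itemize}
If Assumption \ref{ass:inf} holds, then also:
\begin{itemize}
\item[(iii)] two solutions with $u\le w$ on $\cZ$ satisfy $u\le w$ everywhere;
\item[(iv)] the time-regular solutions are exactly the functions $v^\phi$, and $v^g$ is the smallest solution;
\item[(v)] Problem \ref{prb:A} has a unique solution if and only if $v=g$ on $\cZ$.
\end{itemize}
\end{theorem}

To single out $v$ among these solutions we need some structure on the zero set.

\begin{assumption}[The zero set]\label{ass:zero}
The cost $f$ does not depend on $t$, the set $Z=\{x:f(x)=0\}$ is non-empty and compact, and the equivalence relation $\varrho(z,z')=0$ has finitely many classes $Z_1,\ldots,Z_I$ on $Z$.
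\end{assumption}

Points joined by a rectifiable arc in $Z$ are equivalent. Thus $Z$ may be any finite union of compact submanifolds, of any dimensions, with or without boundary. Nothing is assumed about the rate at which $f$ vanishes.

Let $\delta(x)=\min_{z\in Z}\varrho(x,z)$. If $|\nabla u|\le f$, then $u(t,\cdot)$ takes a constant value $u_i(t)$ on $Z_i$, which we call its \emph{trace}. The set of \emph{sink times} is
\[
S_i(u)=\Big\{t\in[0,T]:\ \frac{u(t,x)-u_i(t)}{\delta(x)}\to1\ \text{ as }x\to Z_i,\ x\notin Z\Big\}.
\]
Writing $M^+$ for the positive part of a symmetric matrix, we set
\[
R(x)=\big((\tfrac12D^2F(x))^+\big)^{1/2},\qquad\kappa=\tfrac12\tr(aR),\qquad \ell_i(t)=\min_{z\in Z_i}\big(h(t,z)+\kappa(z)\big).
\]
These functions are continuous, $\kappa$ and $\ell_i$ are non-negative, and $R^2=\frac12D^2F$ on $Z$.

\begin{theorem}\label{thm:bc}
Let Assumptions \ref{ass:inf} and \ref{ass:zero} hold. Every solution $u$ of Problem \ref{prb:A} with absolutely continuous traces satisfies
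\begin{equation}\label{eq:bcsub}
\dot u_i-ru_i+\ell_i\ge0\quad\text{a.e.\ on }\{u_i>g_i\},\qquad i=1,\ldots,I.
\end{equation}
The value $v$ has Lipschitz traces. It is the only solution with absolutely continuous traces that satisfies
\begin{equation}\label{eq:bc}
\dot u_i-ru_i+\ell_i\le0\quad\text{a.e.\ on }S_i(u),\qquad i=1,\ldots,I.
\end{equation}
\end{theorem}

\begin{example}\label{ex}
Let $b=0$, $r=0$, let $\sigma$ be constant and let $R$ be a symmetric positive definite matrix. Take
\[
f=|Rx|,\qquad g=\tfrac12\langle Rx,x\rangle,\qquad h=|x|^2.
\]
Then $Z=\{0\}$, $\delta=g$ and $\kappa=\cL g=\frac12\tr(aR)$. Each function $g+\lambda(T-t)$ with $0\le\lambda\le\kappa$ solves Problem \ref{prb:A}, and all times are sink times for it. Condition \eqref{eq:bc} selects $v=g+\kappa(T-t)$.

No optimal control exists for $t<T$. Indeed, It\^o's formula for $g(X)$ and the bound $|\nabla g|\le f$ give, for every control,
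\[
\cJ_{t,x}(n,\nu,T-t)\ge v(t,x)+\E_x\int_0^{T-t}|X_s|^2\ud s.
\]
The last term is positive because the martingale part of $X$ is non-zero. So the question on optimal controls in \cite[Rem.\ 3.5]{BDI} also has a negative answer in general.
\end{example}

The last theorem uses neither Assumption \ref{ass:inf} nor Assumption \ref{ass:zero}.

\begin{theorem}\label{thm:iff}
Fix $b,\sigma,f$ and $r$. The following are equivalent.
\begin{itemize}
\item[(a)] Problem \ref{prb:A} has a unique solution for every pair $(g,h)$ satisfying Assumption \ref{ass:data} with $\Theta$ bounded.
\item[(b)] Problem \ref{prb:A} has a unique solution for $g=0$ and $h=1$.
\item[(c)] For every $t<T$ we have $f(t,\cdot)>0$, and there is $\gamma\in C^2(\R^d)$ with $\gamma(x)\to\infty$ as $|x|\to\infty$, $|\nabla\gamma|\le f(t,\cdot)$ and $\cL\gamma\le1$.
\end{itemize}
\end{theorem}

If $0<f\le C(1+|x|)^\beta$ with $\beta<-1$, then every $\gamma$ with $|\nabla\gamma|\le f$ is bounded. In that case (b) fails although $\cZ$ is empty.

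\section{Penalised Problem and A Priori Estimates}\label{sec:pen}

\subsection{A penalised problem}
By the linear growth of $b$ and $\sigma$, we can fix $\lambda>0$ so large that
\[
\Pi=(K_1+1)e^{\lambda(T-t)}(1+|x|^2),\qquad\Pi_2=e^{\lambda(T-t)}(1+|x|^2)^2
\]
satisfy $\cD\Pi\le-h-K_2-1$ and $\cD\Pi_2\le0$. Notice that $\Pi\ge g+1$ and that $\Pi$ is an exit fee.

\begin{lemma}\label{lem:sub}
There are constants $M_k>0$ such that every subsolution $w$ satisfies $w\le\Pi$ on $\RT$ and $w\le g+M_k(T-t)$ on $\overline\cO_k$. If $\Theta$ is bounded, $M_k$ can be taken independent of $k$.
\end{lemma}

\begin{proof}
Let $\chi\ge g$ be $C^{1,2}$ with $\cH\chi<0$. On $\{w>\chi\}$ we have $\cD(w-\chi)\ge-\cH\chi$ a.e. By (F3), $w-\chi$ has no positive local maximum with $t<T$. Taking $\chi=\Pi+\eta\Pi_2$ and letting $\eta\downarrow0$ gives $w\le\Pi$.

Next let $x_0\in\overline B_k$ and $\Lambda=\max_{\overline\cO_{k+1}}\Pi$. On $[0,T)\times B_1(x_0)$ take $\chi=g+\Lambda|x-x_0|^2+M_k(T-t)$. It dominates $w$ on the parabolic boundary, and $\cH\chi<0$ if $M_k$ is large. Hence $w\le\chi$, and we put $x=x_0$. If $\Theta$ is bounded, take instead $\chi=g+(1+\sup|\Theta|)(T-t)+\eta\Pi_2$.
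\end{proof}

Fix an exit fee $\phi$ with constant $L$. The penalised problem has four ingredients.

\emph{Penalty functions.} Let $\omega$ be smooth and non-increasing, with $\omega=1$ on $(-\infty,1]$ and $\omega=0$ on $[2,\infty)$. Let $\psi$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $y-1$ for $y\ge2$. The function $\psi_\eps(y)=\psi(y/\eps^2)$ satisfies
\begin{equation}\label{eq:psi}
y\le\eps^2(1+\psi_\eps(y)),\qquad\psi_\eps(y)\le y\,\psi'_\eps(y).
\end{equation}

\emph{Smoothed fees.} By mollification, choose $\phi_k\in C^\infty(\overline\cO_k)$ with $\phi+3/k\le\phi_k\le\phi+4/k$ and $\partial_t\phi_k\le L$. We always assume
\begin{equation}\label{eq:eps}
0<\eps\le k^{-2}(1+\|\nabla\phi_k\|_\infty)^{-2}.
\end{equation}

\emph{Boundary data.} Let $\vartheta$ be smooth and non-decreasing on $[0,\infty)$, with $\vartheta(0)=0$ and $s\wedge1\le\vartheta(s)\le1$. The boundary datum $G$ is either $g$ or
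\[
G_k=g+(\Pi-g)\,\vartheta(M_k(T-t)).
\]
In both cases $g\le G\le\Pi$, $G(T,\cdot)=g(T,\cdot)$ and $\partial_tG\le K_0$. By Lemma \ref{lem:sub}, every subsolution lies below $G_k$ on $\overline\cO_k$.

\emph{A weight.} Let $z\mapsto\Lambda(z)$ be locally bounded and such that, on $[0,T]\times\overline B_1(z)$, the number $\Lambda(z)$ bounds both $\Pi$ and the spatial Lipschitz constant of $f$. Put
\begin{equation}\label{eq:N}
N_0(z)=L+K_2+\max_{[0,T]\times\overline B_1(z)}\Big(h+\Lambda(z)\big|\cL(|\cdot-z|^2)\big|\Big).
\end{equation}
Choose $N\in C^\infty(\R^d)$ with $N(x)>N_0(z)$ whenever $|x-z|\le1$. It does not depend on $k$ or $\eps$.

We define an obstacle term, an exit term and a gradient term by
\[
A[u]=K_2\,\omega\big(k(u-g)\big),\qquad E[u]=N\,\omega(F/\eps)\,\omega\big(k(\phi_k-u)\big),\qquad P[u]=\psi_\eps\big(|\nabla u|^2-F\big).
\]

\begin{problem}\label{prb:B}
Find $u=u^\eps_k\in W^{1,2,p}(\cO_k)$ such that
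\begin{equation}\label{eq:pen}
\cH u+A[u]=E[u]+P[u]\ \text{ in }\cO_k,\qquad u=G\ \text{ on }\partial_P\cO_k.
\end{equation}
\hfill$\blacksquare$
\end{problem}

The term $A$ is non-increasing in $u$ and $E$ is non-decreasing. Linearisation and (F2) therefore give a comparison principle for \eqref{eq:pen} in $W^{1,2,p}$. By Schauder estimates a solution is $C^{1,2}$ in $\cO_k$. The function $\cD u$ then has a locally bounded spatial gradient. Difference quotients and interior $L^p$ estimates show that $\nabla u$ is of class $W^{1,2,p}$ on compact subsets of $\cO_k$.

\subsection{A priori bounds}

\begin{lemma}\label{lem:time}
A solution of Problem \ref{prb:B} satisfies $g\le u\le\Pi$ and $\partial_tu\le L_1:=L+K_0(1+T)$.
\end{lemma}

\begin{proof}
We have $\cH g+A[g]=\Theta+K_2\ge0=E[g]+P[g]$ and $\cH\Pi+A[\Pi]\le0$. The first claim follows by comparison.

For $s\in(0,T)$ and $t\le T-s$, let $\tilde u(t,x)=u(t+s,x)-s\big(L+K_0+K_0(T-t)\big)$. Assumption \ref{ass:data}(iii) and the bound $\partial_t\phi_k\le L$ give
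\begin{gather*}
\cH\tilde u(t)\ge\cH u(t+s),\qquad F(t)\ge F(t+s),\\
(\tilde u-g)(t)\le(u-g)(t+s),\qquad(\phi_k-\tilde u)(t)\ge(\phi_k-u)(t+s).
\end{gather*}
Hence $\cH\tilde u+A[\tilde u]\ge E[\tilde u]+P[\tilde u]$. On the lateral boundary $\tilde u\le u$, because $\partial_tG\le K_0$. At time $T-s$ we have $\tilde u\le g\le u$. Thus $\tilde u\le u$, which proves the second claim.
\end{proof}

The next estimate is uniform near $\cZ$, although the gradient of the exit term is not.

\begin{proposition}\label{prop:bern}
For every $\xi\in C_c^\infty(\R^d;[0,1])$ there is $C_\xi$, independent of $k$ and $\eps$, such that a solution of Problem \ref{prb:B} satisfies
\[
\max_{\overline\cO_k}\xi^2P[u]\le C_\xi\vee\max_{[0,T]\times\partial B_k}\xi^2P[u].
\]
\end{proposition}

\begin{proof}
Write $q=|\nabla u|^2-F$, $P=\psi_\eps(q)$ and $P'=\psi_\eps'(q)$. We work at points of $\cO_k$ where $q>0$ and $x\in\operatorname{supp}\xi$. All constants are independent of $k$ and $\eps$. By \eqref{eq:psi},
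\begin{equation}\label{eq:grad}
q\le\eps^2(1+P),\qquad|\nabla u|^2\le(F+\eps^2)(1+P)\le C(1+P).
\end{equation}
Since $|\nabla u|>f\ge|\nabla g|$ and $\omega'\le0$,
\[
\langle\nabla u,\nabla A[u]\rangle=K_2k\,\omega'\,\langle\nabla u,\nabla u-\nabla g\rangle\le0.
\]
The gradient of $E[u]$ vanishes unless $F\le2\eps$. In that case $|\nabla u|\le\sqrt{3\eps(1+P)}$ by \eqref{eq:grad}, and $|\nabla F|\le C\sqrt\eps$ by \eqref{eq:glaeser}. Differentiating $E[u]$ through $u$ contributes a non-negative term to $\langle\nabla u,\nabla E[u]\rangle$. Thus, by \eqref{eq:eps},
\[
\langle\nabla u,\nabla E[u]\rangle\ge-C|\nabla u|\big(1+\eps^{-1}|\nabla F|+k|\nabla\phi_k|\big)\ge-C\sqrt{1+P}.
\]

Now
\[
\cD q=2\langle\nabla u,\cD\nabla u\rangle+\sum_{i,j}a_{ij}\langle\nabla u_{x_i},\nabla u_{x_j}\rangle-\cD F.
\]
Moreover $|\cD\nabla u-\nabla\cD u|\le C(|D^2u|+|\nabla u|)$ and $\cD u=P+E[u]-A[u]+ru-h$. The preceding bounds, ellipticity and Young's inequality give
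\[
\cD q\ge2\langle\nabla u,\nabla P\rangle+c|D^2u|^2-C(1+P)\quad\text{a.e.}
\]
From \eqref{eq:pen} and Lemma \ref{lem:time} we get $P\le C(1+|D^2u|+\sqrt{1+P})$, and so $P\le C(1+|D^2u|)$. It follows that $\cD q\ge2\langle\nabla u,\nabla P\rangle+cP^2-C$. By convexity $\cD P\ge P'\cD q$. Therefore, a.e.,
\begin{equation}\label{eq:Gamma}
\cD(\xi^2P)\ge\xi^2P'\big(2\langle\nabla u,\nabla P\rangle+cP^2-C\big)+2\xi\langle a\nabla\xi,\nabla P\rangle-CP.
\end{equation}

At $t=T$ we have $P=0$. So it suffices to consider a positive maximum of $\xi^2P$ attained in $\cO_k$. The right-hand side of \eqref{eq:Gamma} is continuous, so by (F3) it is non-positive at that point. There we also have $\xi\nabla P=-2P\nabla\xi$, and $P\le P'q\le P'(1+P)$ by \eqref{eq:psi}. Dividing by $P'>0$ and using \eqref{eq:grad}, we find
\[
c\,\xi^2P^2\le C\xi P\sqrt{1+P}+C(1+P).
\]
By Young's inequality $\xi^2P^2\le C(1+P)$. Hence $(\xi^2P)^2\le C(1+\xi^2P)$, which bounds $\xi^2P$.
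\end{proof}

\subsection{Solution to the penalised problem}

\begin{proposition}\label{prop:exist}
Problem \ref{prb:B} has a unique solution. For every $m$ there is $C_m$ such that, for all $k>m$ and all $\eps$ satisfying \eqref{eq:eps},
\begin{equation}\label{eq:W}
\|P[u^\eps_k]\|_{L^\infty(\cO_m)}+\|u^\eps_k\|_{W^{1,2,p}(\cO_m)}\le C_m.
\end{equation}
\end{proposition}

\begin{proof}
Uniqueness holds by comparison. For existence, fix $k$ and $\eps$, and multiply $g$, $h$, $K_2$ and $G$ in \eqref{eq:pen} by $\tau\in[0,1]$. Lemma \ref{lem:time} (with lower bound $\tau g$) and Proposition \ref{prop:bern} hold with the same proofs, uniformly in $\tau$. For $\tau=0$ the function $u=0$ is a solution. By (F1) and the implicit function theorem, the set of $\tau$ for which a solution exists is relatively open. By (F1) and compactness it is closed, provided $\nabla u$ is bounded uniformly in $\tau$.

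To check this, let $w=u-\tau G$. It is bounded and satisfies $|\cD w|\le C(1+|\nabla w|^2)$, where constants may now depend on $k$ and $\eps$. For large $\mu$, ellipticity gives $\cD e^{\pm\mu w}\ge-C$. By (F2), $e^{\pm\mu w}-1\le C\pi_k$, so $|w|\le C\pi_k$. This bounds $\nabla u$ on the lateral boundary. Proposition \ref{prop:bern}, with $\xi=1$ on $B_k$, bounds it everywhere. So a solution exists for $\tau=1$.

For \eqref{eq:W}, use Proposition \ref{prop:bern} with $\xi=1$ on $B_{m+1/2}$ and $\operatorname{supp}\xi\subset B_{m+1}$. It bounds $P[u]$, hence $\nabla u$ and $\cD u$, on $[0,T)\times B_{m+1/2}$. Then apply (F1) to the product of $u-g$ with a cut-off function supported in $B_{m+1/2}$.
\end{proof}

\begin{lemma}\label{lem:pencomp}
Let $u$ solve Problem \ref{prb:B} and let $\cO=[t_1,t_2)\times V\subset\cO_k$ be a cylinder. Let $w\in W^{1,2,p}(\cO)\cap C(\overline\cO)$ satisfy $|\nabla w|\le f$. Suppose that on $\{w>u\}$ we have $E[u]=0$ everywhere and $\cH w\ge0$ a.e. Then $w-u\le\max_{\partial_P\cO}(w-u)^+$.
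\end{lemma}

\begin{proof}
Otherwise, for small $\eta>0$, the function $w-u-\eta(t_2-t)$ has a positive maximum at a point of $\cO$. At that point $\nabla u=\nabla w$, so $P[u]=0$ and $\cH u=-A[u]\le0$. By continuity $\cH u\le\eta/2$ nearby. Hence $\cD\big(w-u-\eta(t_2-t)\big)\ge\eta/2$ a.e.\ nearby, contradicting (F3).
\end{proof}

\section{The Variational Inequality}\label{sec:vi}

\subsection{Construction of solutions}

\begin{proposition}\label{prop:limit}
Let $u_k=u_k^{\eps_k}$, with $\eps_k$ satisfying \eqref{eq:eps} and with either choice of $G$. A subsequence converges locally uniformly, together with the gradients, to a solution $u$ of Problem \ref{prb:A}. Moreover $\partial_tu\le L_1$, and $u\le\phi$ on $\cZ$.
\end{proposition}

\begin{proof}
By \eqref{eq:W}, a subsequence converges as stated and weakly in each $W^{1,2,p}(\cO_m)$. By Lemma \ref{lem:time}, the limit satisfies $g\le u\le\Pi$ and $\partial_tu\le L_1$, and clearly $u(T,\cdot)=g(T,\cdot)$. From \eqref{eq:psi} and \eqref{eq:W} we get $|\nabla u|\le f$.

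On a compact subset of $\{u>g\}$ we have $A[u_k]=0$ for large $k$, so $\cH u_k\ge0$ there. On a compact subset of $\{|\nabla u|<f\}$ the function $F$ is bounded away from zero. Thus $E[u_k]=P[u_k]=0$ for large $k$, and $\cH u_k\le0$ there. Both inequalities pass to the weak limit, so $u$ solves Problem \ref{prb:A}.

Let $(t_0,z)\in\cZ$. If $t_0=T$, then $u=g\le\phi$ at that point. Otherwise put $\Lambda=\Lambda(z)$ and $\cO=[t_0,T)\times B_1(z)$. Since $f$ is non-increasing in time, $f\le\Lambda|x-z|$ on $\overline\cO$. For large $k$ consider
\[
\chi(t,x)=\phi_k(t,z)+\Lambda|x-z|^2.
\]
On the lateral boundary $\chi\ge\Pi\ge u_k$. At time $T$ we have $\chi\ge g=u_k$, because $|\nabla g|\le f$.

Suppose that $u_k-\chi$ has a positive maximum at $(t,x)\in\cO$. There $\cD u_k\le\cD\chi$, so \eqref{eq:pen} and \eqref{eq:N} give
\begin{equation}\label{eq:EP}
E[u_k]+P[u_k]\le N_0(z).
\end{equation}
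Also $\nabla u_k=2\Lambda(x-z)$, so $|\nabla u_k|^2-F\ge3\Lambda^2|x-z|^2$. By \eqref{eq:psi} and \eqref{eq:EP}, $|x-z|\le C\eps_k$. For large $k$ this implies $F(t,x)\le\eps_k$ and, by \eqref{eq:eps},
\[
k(\phi_k-u_k)(t,x)\le k\big(\phi_k(t,x)-\phi_k(t,z)\big)\le C\sqrt{\eps_k}\le1.
\]
Then $E[u_k]=N(x)>N_0(z)$, which contradicts \eqref{eq:EP}. Hence $u_k(t_0,z)\le\phi_k(t_0,z)$ for large $k$, and we let $k\to\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:all}(i) and (ii)}]
Take $G=G_k$ and fix $k\ge2$. Let $w$ be a subsolution with $w\le\phi$ on $\cZ$. The compact set $\{w\ge\phi+1/k\}\cap\overline\cO_k$ does not meet $\cZ$. So for small $\eps$ we have $w\le\phi_k-2/k$ on $\{F\le2\eps\}\cap\overline\cO_k$, and therefore $E[u^\eps_k]=0$ on $\{w>u^\eps_k\}$. Since $u^\eps_k\ge g$ and $w\le G_k$, Lemma \ref{lem:pencomp} gives $w\le u^\eps_k$.

By \eqref{eq:W}, the family $u^\eps_k$ has a limit point in $C(\overline\cO_{k-1})$ as $\eps\downarrow0$. That limit point dominates all such $w$ at once. We can thus choose $\eps_k$, independently of $w$, so that $w\le u_k^{\eps_k}+1/k$ on $\overline\cO_{k-1}$. The solution given by Proposition \ref{prop:limit} dominates every such $w$ and is at most $\phi$ on $\cZ$. This proves (i).

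By Lemma \ref{lem:sub}, $v^\Pi$ is the largest of all subsolutions. Hence $v=v^\Pi$, and $v$ is time-regular. For $c\ge0$ let $\phi^c=g\vee(v-c)$. This is an exit fee, and $v-c$ is a subsolution below it. It follows that $v^{\phi^c}=\phi^c$ on $\cZ$. These solutions are distinct for $0\le c<\sup_\cZ(v-g)$, which proves (ii).
\end{proof}

When $\phi=\Pi$, the exit term $E[u^\eps_k]$ vanishes identically, because $u^\eps_k\le\Pi\le\phi_k-3/k$. Passing to the limit in Lemma \ref{lem:pencomp} gives a local form of the maximality of $v$.

\begin{lemma}\label{lem:locmax}
Let $\cO$ be a cylinder. If $w\in W^{1,2,p}(\cO)\cap C(\overline\cO)$ satisfies $|\nabla w|\le f$, $\cH w\ge0$ a.e., and $w\le v$ on $\partial_P\cO$, then $w\le v$ on $\cO$.
\end{lemma}

\subsection{Comparison}

\begin{lemma}\label{lem:comp}
Let $0\le t_0\le S\le T$, $\Sigma=[t_0,S]\times\R^d$ and $j\in\{1,2\}$. Let $\gamma\in C^2(\R^d;[1,\infty))$ tend to infinity, with $|\nabla\gamma|\le f$ and $\cL\gamma\le C\gamma$ on $\Sigma$. If $j=2$, assume also $|\sigma|f\le C\gamma$.

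Let $w$ solve Problem \ref{prb:A}. Let $u\in C(\Sigma)$ be locally of class $W^{1,2,p}$ on $\Sigma\setminus\cZ$, with $|\nabla u|\le f$ there and $\cH u\ge0$ a.e.\ on $\{u>w\}\setminus\cZ$. If $(u-w)^+=o(\gamma^j)$ as $|x|\to\infty$, uniformly in $t$, then
\[
u-w\le m:=\sup\big\{(u-w)^+(t,x):(t,x)\in\Sigma,\ t=S\text{ or }(t,x)\in\cZ\big\}\quad\text{on }\Sigma.
\]
\end{lemma}

\begin{proof}
Let $y=w+\gamma/2\ge\gamma/2$ and $\Phi=u-w-m-\eta e^{\lambda'(T-t)}y^j$, where $\eta>0$ and $\lambda'$ is chosen below. If $\Phi$ is positive somewhere, it attains a positive maximum on $\Sigma$. At the maximum point $t<S$, $f>0$ and $u>w$. Since $\nabla\Phi=0$ there,
\[
\nabla u=(1+\mu)\nabla w+\tfrac\mu2\nabla\gamma\qquad\text{for some }\mu>0.
\]
If $|\nabla w|=f$, this would give $|\nabla u|\ge(1+\mu/2)f>f$. Hence $|\nabla w|<f$ near the point, and $\cH w\le0$ a.e.\ there.

In that neighbourhood $\cD(u-w)\ge r(u-w)\ge0$ and $\cD y\le rw+\frac12\cL\gamma\le Cy$. If $j=2$, we also have $\cD y^2=2y\,\cD y+|\sigma^\top\nabla y|^2\le Cy^2$. So $\cD y^j\le C'y^j$, with $C'$ independent of $\eta$ and $\lambda'$. For $\lambda'=C'+1$ we obtain $\cD\Phi\ge\eta/4$ a.e.\ near the point, contradicting (F3). Thus $\Phi\le0$, and we let $\eta\downarrow0$.
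\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:all}(iii)--(v)}]
Under Assumption \ref{ass:inf}, any solution satisfies $0\le u(t,x)\le u(t,0)+\varrho(0,x)\le C\gamma(x)$. Lemma \ref{lem:comp}, with $j=2$, $t_0=0$ and $S=T$, gives (iii).

A time-regular solution $u$ is an exit fee. By (i), $v^u\ge u$ everywhere and $v^u\le u$ on $\cZ$, so $v^u=u$ by (iii). Also $v^g=g$ on $\cZ$, so $v^g$ lies below every solution. This proves (iv). Finally, if $v=g$ on $\cZ$, then $v=v^g$ by (iii). Together with (ii) this gives (v).
\end{proof}

\subsection{Uniqueness for all payoffs}

\begin{proof}[{\bf Proof of Theorem \ref{thm:iff}}]
Clearly (a) implies (b).

Assume (c), and let $u,w$ be solutions with $\Theta$ bounded. By Lemma \ref{lem:sub}, $|u-w|\le C(T-t)$. Fix $S<T$, take the function $\gamma$ given by (c) at time $S$, and add a constant so that $\gamma\ge1$. Since $f$ is non-increasing in time, Lemma \ref{lem:comp} applies with $j=1$ and gives $u-w\le C(T-S)$ on $[0,S]\times\R^d$. Letting $S\uparrow T$ and exchanging $u$ and $w$ proves (a).

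Assume (b) and take $g=0$, $h=1$. The unique solution is $v_0(t)=\int_0^{T-t}e^{-rs}\ud s$. Since $v^g$ vanishes on $\cZ$, we have $f>0$ for $t<T$.

Fix $t_0<T$ and consider Problem \ref{prb:B} with $\phi=\Pi$ and $G=0$. By \eqref{eq:pen}, $\cD u^\eps_k\ge-1-K_2$. Lemma \ref{lem:time}, (F2) and comparison with $v_0+2/k$ then give
\[
\cL u^\eps_k\ge-1-K_2-L_1,\qquad u^\eps_k\le(1+K_2)\pi_k,\qquad u^\eps_k\le v_0+2/k.
\]
By the second bound, the set $\{u^\eps_k(t_0,\cdot)\ge v_0(t_0)/4\}$ lies in a compact subset of $B_k$ that does not depend on $\eps$. By Proposition \ref{prop:bern} and \eqref{eq:psi}, we can choose $\eps_k$ so that $u_k=u_k^{\eps_k}$ satisfies $|\nabla u_k(t_0,\cdot)|\le2f(t_0,\cdot)$ on that set.

By Proposition \ref{prop:limit} and uniqueness, $u_k\to v_0$ and $\nabla u_k\to0$ locally uniformly. On each compact subset of $[0,T)\times\R^d$ all three penalty terms therefore vanish for large $k$. Schauder estimates give $u_k(t_0,\cdot)\to v_0(t_0)$ in $C^2$ on compact sets.

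Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,1/4]$, $\Psi(1)=1$ and $0\le\Psi'\le2$. Set $\gamma_k=1-\Psi\big(u_k(t_0,\cdot)/v_0(t_0)\big)$ on $B_k$ and $\gamma_k=1$ elsewhere. Then $1-\gamma_k\in C_c^2(B_k)$, $\gamma_k\to0$ in $C^2$ on compact sets, and
\[
\gamma_k\ge-C/k,\qquad|\nabla\gamma_k|\le Cf(t_0,\cdot),\qquad\cL\gamma_k\le C,
\]
with $C$ independent of $k$. Put $k_0=1$. Choose inductively $k_j\ge2k_{j-1}$ so that, on $\overline B_{k_{j-1}}$, the $C^2$ norm of $\gamma_{k_j}$ and the functions $|\nabla\gamma_{k_j}|/f(t_0,\cdot)$ and $\cL\gamma_{k_j}$ are all at most $2^{-j}$.

The series $\gamma=\sum_{j\ge1}\gamma_{k_j}$ converges in $C^2$ on compact sets. On $B_{k_J}\setminus B_{k_{J-1}}$, the terms with $j<J$ equal $1$ and have zero derivatives, while those with $j>J$ obey the bounds just imposed. Hence $\gamma\to\infty$, $|\nabla\gamma|\le(C+1)f(t_0,\cdot)$ and $\cL\gamma\le C+1$. Dividing by $C+1$ gives (c).
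\end{proof}

\section{The Boundary Condition}\label{sec:bc}
In this section Assumptions \ref{ass:inf} and \ref{ass:zero} are in force. We begin with some geometry. Clearly $\delta>0$ outside $Z$. If $\Lambda$ is a Lipschitz constant for $f$ near $Z$, a curve from a nearby point $x$ to $Z$ must leave the ball of radius $f(x)/(2\Lambda)$ about $x$, on which $f\ge f(x)/2$. Thus
\begin{equation}\label{eq:Fdelta}
F\le4\Lambda\delta\quad\text{near }Z.
\end{equation}
The sublevel sets of $\delta$ are compact, because $|\gamma(x)-\gamma(y)|\le\varrho(x,y)$. So the sets $V_i(\rho)=\{x:\varrho(x,Z_i)<\rho\}$ form a basis of neighbourhoods of $Z_i$. For small $\rho$ they are disjoint, and $\delta=\varrho(\cdot,Z_i)$ on $V_i(\rho)$. In particular $|u-u_i|\le\delta$ there, whenever $|\nabla u|\le f$.

\subsection{An inequality for all solutions}

\begin{lemma}\label{lem:trace}
Let $u$ solve Problem \ref{prb:A} and let $z\in Z_i$. The function
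\[
y(t)=u_i(t)+\int_0^t\big(h(s,z)+\kappa(z)-ru_i(s)\big)\ud s
\]
is non-decreasing on every interval on which $u_i>g_i$. Consequently \eqref{eq:bcsub} holds if the traces of $u$ are absolutely continuous. Moreover, the traces of $v$ are Lipschitz.
\end{lemma}

\begin{proof}
Let $R_\eps=R(z)+\eps\,\mathrm{Id}$. Taylor's formula gives $f(z+e)\le|R_\eps e|$ for small $e$. Integrating $|\nabla u|\le f$ along the curve $s\mapsto z+\exp(-sR_\eps)e$, $s\ge0$, we obtain
\begin{equation}\label{eq:parab}
u(t,z+e)\le u_i(t)+\int_0^\infty|R_\eps\exp(-sR_\eps)e|^2\ud s=u_i(t)+\tfrac12\langle R_\eps e,e\rangle.
\end{equation}
Suppose that $u_i>g_i$ on $[t_1,t_2]$ and $y(t_1)>y(t_2)$. For small $\eta>0$, the function $y(t)+\eta t$ attains its maximum over $[t_1,t_2]$ at some $t_0<t_2$. By \eqref{eq:parab},
\[
\Phi(t,x)=u(t,x)-\tfrac12\langle R_\eps(x-z),x-z\rangle+\int_0^t\big(h(s,z)+\kappa(z)-ru_i(s)\big)\ud s+\eta t
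\]
has a local maximum at $(t_0,z)$ relative to $\{t\ge t_0\}$. Near that point $\cH u\ge0$ a.e., so $\cD\Phi\ge\eta-\frac\eps2\tr a(z)-o(1)$. For small $\eps$ this contradicts (F3).

Using a countable dense set of points $z\in Z_i$ gives \eqref{eq:bcsub}. Finally, $v_i-g_i$ is continuous and non-negative, and $v_i-g_i+Ct$ is non-decreasing on the intervals where $v_i>g_i$. It is therefore non-decreasing on $[0,T]$. Since $v$ is time-regular, $v_i$ is Lipschitz.
\end{proof}

\subsection{A corrector}
The next result shows that $\kappa$ in Lemma \ref{lem:trace} cannot be improved. It is the main step towards Theorem \ref{thm:bc}.

\begin{proposition}\label{prop:corr}
For every $\eps\in(0,1)$ there is a function $U$, of class $C^{1,1}$ on a neighbourhood of $Z$, such that on this neighbourhood
\[
(1-\eps)\delta\le U\le\delta,\qquad|\nabla U|\le f,\qquad\cL U\ge\kappa-\eps\ \text{ a.e.}
\]
\end{proposition}

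\begin{proof}
It suffices to obtain the estimates with $C\eps$ in place of $\eps$. Near $Z$, the function $\delta$ depends only on the values of $F$ on $\{\delta\le1\}$. We may thus modify $F$ outside that set, keeping it $C^2$ and positive there, so that it is constant outside a compact set.

\emph{Step 1: construction.} Call $w:\R^d\to\R$ \emph{dominated} if $|w(x)-w(y)|\le\varrho(x,y)$ for all $x,y$. For such $w$ and curves $c\in H^1([0,s];\R^d)$ define
\[
\sA_s(c)=\tfrac12\int_0^s\big(|\dot c|^2+F(c)\big)\ud t,\qquad\sT_sw(x)=\min_{c(0)=x}\big\{\sA_s(c)+w(c(s))\big\}.
\]
The minimum is attained because $w$ is Lipschitz. We have $\sA_s(c)\ge\int f(c)|\dot c|$. Conversely, a curve run at speed $f+\eta$ has action at most $\int(f(c)+\eta)|\dot c|$. So $\varrho(x,y)$ is the infimum of $\sA_s(c)$ over all $s>0$ and all curves from $x$ to $y$.

It follows that $w\le\sT_sw\le w+sF/2$. The semigroup property gives $\sT_sw\le\sT_s\sT_{s'}w=\sT_{s'}\sT_sw$ for all $s'>0$, so $\sT_sw$ is dominated. Also $\sT_s\delta=\delta$: take a curve from $x$ to $Z$ with action close to $\delta(x)$, let it rest at its endpoint afterwards, and restrict it to $[0,s]$.

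Set $s=\eps^{-2}$, $\theta=(1-\eps)^2$ and
\[
Y=-\sT_s(-\delta),\qquad U=\sT_s(\theta Y).
\]
Both functions are dominated. Since $\theta Y\le\theta\delta\le\delta$, we have $U\le\sT_s\delta=\delta$. For any curve $c$ starting at $x$, reversing time gives $Y(c(s))\ge\delta(x)-\sA_s(c)$. Hence $\sA_s(c)+\theta Y(c(s))\ge\theta\delta(x)$, and so $\theta\delta\le U\le\delta$.

\emph{Step 2: minimisers stay near $Z$.} Fix $z\in Z$ and a dominated $w$. Then $\sT_sw(z)=w(z)$. A minimiser $c$ from $z$ satisfies
\[
\sA_s(c)=w(z)-w(c(s))\le\int_0^s f(c)|\dot c|\,\ud t.
\]
This forces $|\dot c|=f(c)\le C|c-z|$ a.e., so $c\equiv z$ by Gronwall's lemma. Minimisers from nearby points are bounded in $H^1$. By lower semicontinuity, they converge uniformly to the constant curve $z$ as their starting points tend to $z$.

\emph{Step 3: second differences.} Write $R=R(z)$, $\eta=\eps/(4s^2)$ and
\[
\Delta_e\Phi(x)=\Phi(x+e)+\Phi(x-e)-2\Phi(x),\qquad\cQ(e)=\int_0^s\big(|\dot e|^2+|Re|^2\big)\ud t.
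\]
On a small ball about $z$ we have $\|\frac12D^2F-R^2\|\le\eta$. For curves $c\pm e$ in that ball,
\begin{equation}\label{eq:2var}
|\Delta_e\sA_s(c)-\cQ(e)|\le\eta s\|e\|_\infty^2.
\end{equation}
Diagonalising $R$ and solving $\ddot e=R^2e$ gives
\begin{equation}\label{eq:Qmin}
\min\{\cQ(e):e(0)=e_0,\ e(s)=e_1\}=\langle Me_0,e_0\rangle+\langle Me_1,e_1\rangle-2\langle M'e_0,e_1\rangle.
\end{equation}
Here $M=R\coth(sR)$ and $M'=R/\sinh(sR)$, both equal to $1/s$ on the kernel of $R$. They satisfy $M\ge R$, $M\ge s^{-1}\mathrm{Id}$ and $\|M'\|\le1/s$. When $e_1=0$, the minimiser in \eqref{eq:Qmin} has $\|e\|_\infty=|e_0|$.

Take a minimiser for $\sT_sw(x)$, and add to it or subtract from it the minimiser of \eqref{eq:Qmin} with $e_1=0$. By Step 2 and \eqref{eq:2var},
\begin{equation}\label{eq:semi}
\Delta_{e_0}\sT_sw(x)\le\langle Me_0,e_0\rangle+\eta s|e_0|^2\qquad\text{for $x\pm e_0$ near $z$}.
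\end{equation}
With $w=\theta Y$, this shows that $U$ is semiconcave near $z$. With $w=-\delta$, it bounds the second differences of $Y$ from below near $z$.

Now let $x\pm e_0$ be close to $z$. Write minimisers for $U(x\pm e_0)$ as $c\pm e$, and put $e_1=e(s)$. The curve $c$ is a competitor for $U(x)$. By Step 2, \eqref{eq:2var} and the bound for $Y$,
\begin{equation}\label{eq:low}
\Delta_{e_0}U(x)\ge\Delta_e\sA_s(c)+\theta\Delta_{e_1}Y(c(s))\ge\cQ(e)-\theta\langle Me_1,e_1\rangle-2\eta s\|e\|^2_\infty.
\end{equation}
Since $s=\eps^{-2}$,
\[
2|\langle M'e_0,e_1\rangle|\le\tfrac1{\eps s}|e_0|^2+\tfrac\eps s|e_1|^2\le\eps|e_0|^2+\eps\langle Me_1,e_1\rangle.
\]
Therefore \eqref{eq:Qmin} gives
\[
(1-\eps)\cQ(e)\ge(1-\eps)\langle Re_0,e_0\rangle-\eps|e_0|^2+\theta\langle Me_1,e_1\rangle.
\]
Also $\|e\|_\infty^2\le2|e_0|^2+2s\cQ(e)$, so $2\eta s\|e\|^2_\infty\le\eps|e_0|^2+\eps\cQ(e)$. Inserting these two bounds in \eqref{eq:low}, we find
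\[
\Delta_{e_0}U(x)\ge(1-\eps)\langle Re_0,e_0\rangle-2\eps|e_0|^2.
\]

Thus $U$ is both semiconcave and semiconvex near $z$. It is $C^{1,1}$ there, with $D^2U\ge(1-\eps)R(z)-2\eps\,\mathrm{Id}$ a.e. Being dominated, it satisfies $|\nabla U|\le f$, so $\nabla U$ is small near $z$. By continuity of $a$ and $\kappa$, we get $\cL U\ge\kappa-C\eps$ a.e.\ near $z$, with $C$ independent of $z$ and $\eps$. The function $U$ does not depend on $z\in Z$, so the proof is complete.
\end{proof}

The corrector also provides cut-off functions that are compatible with the gradient constraint.

\begin{lemma}\label{lem:cut}
For every $\eps>0$ and every open neighbourhood $V$ of $Z$ there is $\chi\in C_c^{1,1}(V;[0,1])$, equal to $1$ near $Z$, such that
\[
\delta|\nabla\chi|\le\eps f,\qquad f|\nabla\chi|+\delta|\cL\chi|\le\eps\ \text{ a.e.}
\]
\end{lemma}

\begin{proof}
Fix a function $U$ from Proposition \ref{prop:corr} with $\delta/2\le U\le\delta$. For large $n$ let $\chi=\omega(3+n^{-1}\log U)$, extended by $1$ on $Z$ and by $0$ away from $Z$. It equals $1$ where $U\le e^{-2n}$ and $0$ where $U\ge e^{-n}$. Since $|\nabla U|\le f$ and $D^2U$ is bounded near $Z$,
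\[
|\nabla\chi|\le\frac{Cf}{n\delta},\qquad|D^2\chi|\le\frac Cn\Big(\frac1\delta+\frac F{\delta^2}\Big).
\]
By \eqref{eq:Fdelta}, the claim holds for large $n$.
\end{proof}

\subsection{Characterisation of the value}

\begin{proof}[{\bf Proof of Theorem \ref{thm:bc}}]
In view of Lemma \ref{lem:trace}, only the assertions about \eqref{eq:bc} remain. Below, $\eps>0$ is small and $C$ does not depend on it.

\emph{Step 1: $v$ satisfies \eqref{eq:bc}.} Fix $i$ and let $U$ be given by Proposition \ref{prop:corr}. The closed sets
\[
S^n=\big\{t:\ v(t,\cdot)\ge v_i(t)+(1-\eps)\delta\ \text{ on }\overline{V_i(1/n)}\big\}
\]
increase with $n$ and cover $S_i(v)$. So a.e.\ $t_0\in S_i(v)\cap(0,T)$ is a point of differentiability of $v_i$ and a density point of $S^n$ for all large $n$. Fix such a $t_0$, a large $n$, and put $V=V_i(1/n)$.

For small $s>0$ there is $s'\ge s$ with $t_0+s'\in S^n$ and $s'-s=o(s)$. By time-regularity, $v(t_0+s,\cdot)\ge v(t_0+s',\cdot)-C(s'-s)$. Hence, for small $s_0>0$,
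\begin{equation}\label{eq:touch}
v(t_0+s,x)\ge v_i(t_0)+(\dot v_i(t_0)-\eps)s+(1-\eps)\delta(x),\qquad0\le s\le s_0,\quad x\in\overline V.
\end{equation}
On $\cO=[t_0,t_0+s_0)\times V$ consider
\[
w(t,x)=v_i(t_0)+\eps\big(s_0\wedge\tfrac1n\big)+(\dot v_i(t_0)-2\eps)(t-t_0)+(1-2\eps)U(x).
\]
We have $|\nabla w|\le f$. By \eqref{eq:touch}, $w\le v$ on $\partial_P\cO$, since $U\le\delta$ and $\delta=1/n$ on $\partial V$. On the other hand, $w>v$ on $\{t_0\}\times Z_i$. By Lemma \ref{lem:locmax}, $\cH w<0$ on a set of positive measure. But for $n$ large and $s_0$ small,
\[
\cH w=\dot v_i(t_0)-2\eps+(1-2\eps)\cL U-rw+h\ge(\dot v_i-rv_i+\ell_i)(t_0)-C\eps\quad\text{a.e.\ on }\cO.
\]
So $\dot v_i-rv_i+\ell_i\le C\eps$ a.e.\ on $S_i(v)$. We let $\eps\downarrow0$ along a sequence.

\emph{Step 2: an approximation of $v$ for which all times are sink times.} For $j\ge0$ let $\eps_j=2^{-j}\eps$ and $\theta_j=1-2\eps_j$. For $j\ge1$ let $U_j$ and $\chi_j$ be given by Proposition \ref{prop:corr} and Lemma \ref{lem:cut}, with parameter $\eps_j$. We choose the cut-off functions successively, so that:
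\begin{itemize}
\item $\operatorname{supp}\chi_j$ lies in $\{\delta<\eps_j\}$ and in the neighbourhood on which $U_j$ is defined;
\item $\operatorname{supp}\chi_{j+1}$ lies in the interior of $\{\chi_j=1\}$;
\item $h+\kappa\ge\ell_i-\eps$, for all $t$, on the part of $\operatorname{supp}\chi_1$ that lies in $V_i(\eps)$.
\end{itemize}
Put $w_0=\theta_0v$, and $w_j=\theta_0v_i(t)+\theta_jU_j(x)$ near $Z_i$ for $j\ge1$. Define
\[
\tilde v=w_0+\sum_{j\ge1}\chi_j(w_j-w_{j-1}).
\]
Near each point outside $Z$ we have $\tilde v=(1-\chi_j)w_{j-1}+\chi_jw_j$ for a single $j$. Since $v_i$ is Lipschitz, $\tilde v$ is locally of class $W^{1,2,p}$ outside $\cZ$.

Near $Z_i$ we have $|w_j-\theta_0v_i|\le\delta$ for all $j\ge0$. Hence $\tilde v$ is continuous, equals $\theta_0v_i$ on $Z_i$, and satisfies $|\tilde v-\theta_0v|\le\eps$. On $\{\chi_j=1\}$ it is a convex combination of functions $w_l$ with $l\ge j$. Therefore
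\begin{equation}\label{eq:sink}
\frac{\tilde v(t,x)-\theta_0v_i(t)}{\delta(x)}\to1\quad\text{as }x\to Z_i,\ x\notin Z,\quad\text{for every }t.
\end{equation}
Outside $Z$, Lemma \ref{lem:cut} gives $|\nabla\tilde v|\le\theta_jf+2\delta|\nabla\chi_j|\le f$. It also gives
\begin{align*}
\cH\tilde v&=(1-\chi_j)\cH w_{j-1}+\chi_j\cH w_j+(w_j-w_{j-1})\cL\chi_j+\langle a\nabla\chi_j,\nabla(w_j-w_{j-1})\rangle\\
&\ge(1-\chi_j)\cH w_{j-1}+\chi_j\cH w_j-C\eps\quad\text{a.e.}
\end{align*}

Consider the set $\{v>g+\eps\}$. On it $\cH w_0=\theta_0\cH v+(1-\theta_0)h\ge0$ a.e. If $(t,x)$ is in this set and $x\in V_i(\eps)\cap\operatorname{supp}\chi_j$, then $2\delta(x)<\eps$, so $v_i(t)>g_i(t)$. By \eqref{eq:bcsub} for $v$, and since $h,\kappa\ge0$ and $\theta_j\ge\theta_0$, at a.e.\ such point
\[
\cH w_j=\theta_0(\dot v_i-rv_i)+\theta_j(\cL U_j-rU_j)+h\ge\theta_0(h+\kappa-\ell_i)-C\eps\ge-C\eps.
\]
Thus $\cH\tilde v\ge-C_0\eps$ a.e.\ on $\{v>g+\eps\}\setminus\cZ$, with $C_0$ independent of $\eps$.

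\emph{Step 3: uniqueness.} Let $u$ be a solution with absolutely continuous traces that satisfies \eqref{eq:bc}. Put
\[
\hat v=\tilde v-2\eps-C_0\eps(T-t),\qquad y_i=\hat v_i-u_i,\qquad m(t)=\max_i\max_{s\in[t,T]}y_i(s)^+,
\]
where $\hat v_i$ is the value of $\hat v$ on $Z_i$. Wherever $\hat v>u$ we have $v>g+\eps$. Hence $\cH\hat v\ge0$ a.e.\ on $\{\hat v>u\}\setminus\cZ$. Moreover $\hat v<u$ at time $T$, and $\hat v\le C\gamma$. Lemma \ref{lem:comp}, applied on $[t,T]\times\R^d$ with $j=2$, gives
\begin{equation}\label{eq:m}
\hat v(t,x)-u(t,x)\le m(t)\quad\text{on }\RT.
\end{equation}

The function $m$ is non-increasing and absolutely continuous, with $m(T)=0$. Let $t\in(0,T)$ be a point where $m$ and all the traces are differentiable and $\dot m(t)<0$. Then $m(t)=y_i(t)$ for some $i$, since otherwise $m$ would be constant near $t$. As $m\ge y_i$, we get $\dot y_i(t)=\dot m(t)<0$.

By \eqref{eq:m}, $u(t,x)-u_i(t)\ge\hat v(t,x)-\hat v_i(t)$ for all $x$. Together with \eqref{eq:sink} and the bound $u-u_i\le\delta$, this shows that $t\in S_i(u)$. Also $y_i(t)\ge0$, so $\theta_0v_i(t)>u_i(t)\ge g_i(t)$. Apart from a null set of such $t$, we may use \eqref{eq:bcsub} for $v$ and \eqref{eq:bc} for $u$. They yield
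\[
\dot y_i=\theta_0\dot v_i+C_0\eps-\dot u_i\ge r(\theta_0v_i-u_i)+(1-\theta_0)\ell_i\ge0,
\]
which is a contradiction. Therefore $\dot m=0$ a.e., and $m\equiv0$.

By \eqref{eq:m}, $\hat v\le u$. Letting $\eps\downarrow0$ gives $v\le u$, and so $u=v$ by maximality.
\end{proof}

\section{Short remark about scope}\label{sec:rem}
The proofs are analytic and include the existence of the maximal solution. From \cite{BDI} we use only its identification \eqref{eq:value} with the value of the game.

Three questions remain. First, solutions that are not time-regular are determined by their values on $\cZ$ under Assumption \ref{ass:inf}, but we have not described which values occur. Secondly, when Assumption \ref{ass:inf} fails there can be further solutions, as Theorem \ref{thm:iff} shows, and we have not classified them. Thirdly, we have proved \eqref{eq:bc} only for costs independent of time with finitely many classes of zeros. The proof of Proposition \ref{prop:corr} does not use that finiteness, but the formulation in terms of traces does.

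\end{document}
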